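# How Much Robustness Does Mixup Provide? Bias Terms Change the Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup is known to improve adversarial robustness, and the standard explanation is a Taylor expansion carried out for ReLU networks without bias terms. In this paper, we show that the absence of biases changes the order of the robustness that Mixup provides. We study the minimizer of the exact population Mixup loss, for well-conditioned log-concave inputs in $\mathbb R^d$ and arbitrary labels. With biases, the guaranteed $\ell_2$ radius has order exactly $d^{-1/2}$. Without biases, it has order exactly $d^{-1/4}$ for i.i.d. non-Gaussian coordinates and is dimension-free for Gaussian inputs. For every input law in the class, the bias-free predictions are stable below $(d\log d)^{-1/4}$. For generalization, learning the minimizer in the three regimes takes $e^{\Theta(d)}$, $e^{\tilde\Theta(\sqrt d)}$ and $\mathrm{poly}(d)$ labels, respectively.

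## 1 Introduction

Mixup (H. Zhang et al., 2018) trains a model on convex combinations of pairs of labeled examples. L. Zhang et al. (2021) connected it to robustness and generalization through a quadratic approximation of its loss. We recall what that analysis leaves open and then describe our results.

*Adversarial robustness.* L. Zhang et al. show that the approximate Mixup loss dominates an approximate adversarial loss. The radius of the attack is a fraction of $|f(x)|/\|\nabla f(x)\|$, the linearized margin of the trained model, so its size depends on the outcome of training. Their theorem for networks also assumes $f(x)=\nabla f(x)^\top x$, which holds because their ReLU networks have no bias terms. This looks like a convenience of the proof. We ask whether it matters: *how robust is the function that Mixup asks a network to learn, with and without biases?*

*Generalization.* The same work bounds the complexity of linear and two-layer classes defined by the approximate regularizer. We ask how many labels are needed to learn the exact minimizer when nothing is assumed about the labeling.

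**Our contributions.** For inputs of norm about $\sqrt d$ and any fixed Beta mixing law, we obtain the following.

| Networks | Inputs | Guaranteed $\ell_2$ radius | Labels needed |
|---|---|---|---|
| with biases | any well-conditioned log-concave law | $d^{-1/2}$ | $e^{\Theta(d)}$ |
| bias-free | such a law with i.i.d. non-Gaussian coordinates | $d^{-1/4}$ | $e^{\tilde\Theta(\sqrt d)}$ |
| bias-free | such a law that is Gaussian | $1$ | $\mathrm{poly}(d)$ |

The three rows share one mechanism. At a clean input, the minimizer averages the labels over those amounts of mixing that it cannot rule out. Mixing with weight $t$ shrinks the norm by about $t\sqrt d$, so a network with biases detects it once $t\gg d^{-1/2}$. A bias-free network cannot use the norm. The remaining evidence has size $t^2\sqrt d$, and it vanishes for Gaussian inputs.

**Outline of the paper.** Section 2 sets up the problem. Section 3 describes the minimizers and states the results. Section 4 discusses limitations, and the Appendix contains all proofs.

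### 1.1 Related work

Taylor expansions of the Mixup loss also underlie Carratino et al. (2022) and the robustness analysis of Lamb et al. (2022). Among exact analyses, the closest to ours is Chidambaram et al. (2022). They give a closed form for the unconstrained Mixup-optimal classifier and study its margin on finite data sets. Yang et al. (2020) relate Mixup to boundary thickness, and Oh and Yun (2023) treat linear models on Gaussian classes. Pang et al. (2020) mix inputs at test time, whereas we evaluate the trained predictor directly.

The shrinkage of mixed inputs was noted by Tokozume et al. (2018), who rescale them, and by Carratino et al. Mohan et al. (2020) found that bias-free denoisers transfer across noise levels. That averaging over noise gives robustness is the principle of randomized smoothing (Cohen et al., 2019). In our setting the noise level is inferred from the input, so the adversary can attack that inference too. We locate the inferred level by the prior-mass-and-testing method of Ghosal et al. (2000).

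We know of no earlier work that determines the dimension dependence of the robustness of the Mixup minimizer, or that separates the two architectures.

## 2 Preliminaries

**Notations.** Let $g(v)=1/(1+e^{-v})$ and $l(v,y)=\log(1+e^v)-yv$. Fix $\kappa>1$. Let $\mathcal P_d$ be the set of centered laws on $\mathbb R^d$ with density $p=e^{-V}$, where $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. The input is $X\sim P\in\mathcal P_d$. The *product case* is $P=\mu^{\otimes d}$ for a fixed non-Gaussian $\mu\in\mathcal P_1$.

The label is $Y\in\{0,1\}$. The *labeling* $\eta(x)=\mathbb P(Y=1\mid X=x)$ is any measurable function with $0<\mathbb E\eta(X)<1$. Limits are taken as $d\to\infty$, along arbitrary sequences of laws. Constants $c,C>0$ depend only on $\kappa$, $\mu$, the mixing law and any subscripts.

**Mixup.** Fix $\alpha,\beta>0$. With $\lambda\sim Beta(\alpha,\beta)$ and an independent copy $(X',Y')$, put
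$$L^{\rm mix}(f)=\mathbb E\,l\big(f(\lambda X+(1-\lambda)X'),\ \lambda Y+(1-\lambda)Y'\big).$$
Let $f^{\rm all}_\eta$ minimize this loss over all measurable functions. Let $f^{\rm hom}_\eta$ minimize it over those with $f(\rho x)=\rho f(x)$ for all $\rho\ge0$. These are the large-capacity targets of ReLU networks with and without biases. Indeed, bias-free networks are homogeneous, and with two hidden layers they approximate every continuous homogeneous function uniformly on the sphere (see Bamberger et al., 2023).

**Robustness.** We define the sensitivity and the adversarial error by
$$S(f,\varepsilon)=\mathbb E\sup_{\|\delta\|\le\varepsilon}|g(f(X+\delta))-g(f(X))|,$$
$$\mathrm{Err}(f,\varepsilon)=\mathbb P\big(\exists\,\|\delta\|\le\varepsilon:\ \mathbf 1\{f(X+\delta)\ge0\}\ne Y\big).$$

## 3 Main Results

We first express both minimizers as posterior averages. Sections 3.2 and 3.3 draw the consequences for robustness and generalization.

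### 3.1 The smoothing effect of Mixup

L. Zhang et al. (2021, Appendix A.1) show that label mixing can be absorbed into the mixing law. In population form,
$$L^{\rm mix}(f)=\int_0^1\mathbb E\,l\big(f((1-t)X+tX'),Y\big)\,\pi(t)\,dt,\tag{1}$$
where
$$\pi(t)=\frac{(1-t)^\alpha t^{\beta-1}+(1-t)^\beta t^{\alpha-1}}{B(\alpha,\beta)}\asymp t^{\gamma-1}(1-t)^\gamma,\qquad\gamma=\min(\alpha,\beta).$$

Let $\sigma_t=\sqrt{(1-t)^2+t^2}$. For $\theta=(t,s)\in(0,1)\times(0,\infty)$ define
$$\rho_\theta=s\sigma_t,\qquad Z_\theta=\frac{(1-t)X+tX'}{\rho_\theta},\qquad m_\theta(z)=\mathbb E[Y\mid Z_\theta=z],$$
and let $q_\theta$ be the density of $Z_\theta$. We use two priors on $\theta$:

- $\Pi^{\rm all}$ is the image of $\pi(t)dt$ under $t\mapsto(t,1/\sigma_t)$, so that $\rho_\theta=1$.
- $\Pi^{\rm hom}=\pi(t)\sigma_t\,dt\,ds$, which is flat in the scale $s$.

**Lemma 3.1.** *In either setting, let $w_z(d\theta)\propto q_\theta(z)\Pi(d\theta)$ be the posterior at $z\ne0$. The minimizer is almost everywhere unique, and its value at $z$ is the unique root $v$ of*
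$$\Phi_z(v):=\int g(\rho_\theta v)\,w_z(d\theta)=\int m_\theta(z)\,w_z(d\theta)=:G(z).\tag{2}$$

We always use the version defined by (2), which is continuous away from the origin. The next lemma measures how visible mixing is.

**Lemma 3.2.** *For $P\in\mathcal P_d$ and $t\le1/2$, we have $\mathrm{TV}(q_\theta,p)\le C\sqrt d\,(t^2+|\log s|)$.*

Under $\Pi^{\rm all}$, the term $|\log s|$ has order $t$. Under $\Pi^{\rm hom}$, the scale is free and can be taken close to $1$. This is the source of the exponents $1/2$ and $1/4$.

**Comparison with related work.** For $f^{\rm all}$, equation (2) reads $g(f)=G$. This is the population counterpart of the closed form of Chidambaram et al. (2022). Our results rest on the homogeneous version and on the analysis of $w_z$ in high dimension.

### 3.2 Mixup and Adversarial Robustness

Call a sequence of labelings *nearly linear* if $\mathbb P(Y\ne h(X))\to0$ for some halfspaces $h(x)=\mathbf 1\{\langle\mathbf e,x\rangle\ge0\}$, where $\|\mathbf e\|=1$. The halfspace then has vanishing adversarial error at every radius $o(1)$, so an accurate and robust classifier exists. For a sequence $r=r_d$, we say that a family $(f_\eta)$ is:

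- *robust below $r$* if, for every $\varepsilon=o(r)$, we have $\sup_\eta S(f_\eta,\varepsilon)\to0$, and $\mathrm{Err}(f_\eta,\varepsilon)\to0$ for all nearly linear labelings;
- *fragile above $r$* if, whenever $\varepsilon\to0$ and $\varepsilon/r\to\infty$, some nearly linear labelings give $\mathrm{Err}(f_\eta,0)\to0$, while $\mathrm{Err}(f_\eta,\varepsilon)\to1$ and $S(f_\eta,\varepsilon)\to1$.

The standard loss gives no guarantee at any radius, because its unconstrained minimizer predicts $\eta$ itself.

**Networks with biases.** The threshold is the same for every input law.

**Theorem 3.1.** *For every $P\in\mathcal P_d$, the minimizer $f^{\rm all}$ is robust below $d^{-1/2}$ and fragile above $d^{-1/2}$.*

**Bias-free networks.** Removing the biases gains a power of the dimension.

**Theorem 3.2.**

1. *In the product case, $f^{\rm hom}$ is robust below $d^{-1/4}$ and fragile above $d^{-1/4}$.*
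2. *If $P\in\mathcal P_d$ is Gaussian, then $f^{\rm hom}$ is robust below $1$.*
3. *For every $P\in\mathcal P_d$ and every $\varepsilon=o((d\log d)^{-1/4})$, we have $\sup_\eta S(f_\eta^{\rm hom},\varepsilon)\to0$.*

For example, take $\varepsilon=d^{-1/3}$ and product or Gaussian inputs. There is then a labeling on which both minimizers have vanishing clean error, while the adversarial error tends to $1$ with biases and to $0$ without them.

The order in part 2 is the best possible. By concentration of measure, every classifier has $\mathrm{Err}\ge1/2-o(1)$ on nearly linear labelings once $\varepsilon\to\infty$.

For part 3, we must prevent the adversary from moving the posterior $w_z$. The log-likelihood ratios can have gradients of size $\sqrt d$, so a Lipschitz bound only gives the radius $d^{-1/2}$. The following lemma improves on this. It plays the role for smooth logits that the Gaussian surface-area bound of Nazarov plays for affine ones (see Klivans et al., 2008).

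**Lemma 3.3.** *Let $2\le N\le e^d$, and let $F_1,\dots,F_N\in C^2$ satisfy $\|\nabla^2F_k\|_{\rm op}\le K$ and $\|\nabla F_k(0)\|\le K\sqrt d$. Let $w(x)=\mathrm{softmax}(F_1(x),\dots,F_N(x))$. Then, for $X\sim P\in\mathcal P_d$,*
$$\mathbb E\sup_{\|\delta\|\le\varepsilon}\mathrm{TV}(w(X+\delta),w(X))^2\le C_K\,\varepsilon^2\sqrt{d\log N}.$$

**Remark 3.1.** Our attack can use the direction $(1,\dots,1)/\sqrt d$. Hence both theorems also hold for $\ell_\infty$ attacks, with all radii divided by $\sqrt d$.

**Remark 3.2.** Fragility also affects near-minimizers. For fixed $d$, pointwise strict convexity forces any minimizing sequence in the class to converge in probability to $f_\eta$. The attack uses finitely many fixed shifts, so it succeeds against all late terms of the sequence.

**Remark 3.3.** Suppose each mixed input is divided by $\sigma_t$, as proposed by Tokozume et al. (2018). The unconstrained minimizer then satisfies $g(f)=G$ for the prior $\pi(t)dt$ on $\{s=1\}$. The proofs for $f^{\rm hom}$ apply with $s=1$, with $\rho_\theta$ replaced by $1$ in (2), and with $\Lambda_d=d^{-\gamma/4}$ in Appendix A.3. This rescaling therefore gives networks with biases all the guarantees of Theorem 3.2.

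### 3.3 Mixup and Generalization

Fix $\tau\in(0,1/2)$. Consider estimators that know $P$, receive $n$ i.i.d. labeled examples, and return a function $\hat g$. Let $n^{\rm all}$ be the least $n$ for which some estimator achieves
$$\mathbb E|\hat g(X)-g(f^{\rm all}_\eta(X))|\le\tau\quad\text{for every }\eta.$$
Define $n^{\rm hom}$ in the same way. For the standard loss no finite $n$ suffices, since the target is an arbitrary measurable function.

**Theorem 3.3.** *For all large $d$, the following hold.*

1. *For every $P\in\mathcal P_d$, we have $c_\tau d\le\log n^{\rm all}\le C_\tau d$ and $\log n^{\rm hom}\le C_\tau\sqrt d\,(\log d)^{3/2}$.*
2. *In the product case, $c_\tau\sqrt d\le\log n^{\rm hom}\le C_\tau\sqrt d\log d$.*
3. *If $P\in\mathcal P_d$ is Gaussian, then $n^{\rm hom}\le d^{C_\tau}$.*

## 4 Conclusion and Future Work

Mixup smooths the labels up to the scale at which the model can detect mixing. Bias terms make detection easier, which costs a power of $d$ in the guaranteed radius and makes the target harder to learn.

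Our results concern population minimizers with unbounded capacity. The robustness guarantees pass to uniform approximations of the minimizer, but we do not claim them for every network with small loss. The estimator in Theorem 3.3 is not empirical Mixup training. It remains open whether gradient training exhibits the same separation, and whether the logarithm in Theorem 3.2(3) can be removed.

## References

- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Bamberger, Heckel, Krahmer (2023). Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Carratino, Cissé, Jenatton, Vert (2022). On Mixup regularization. arXiv:2006.06049.
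- Charikar, Chekuri, Goel, Guha, Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
- Chidambaram, Wang, Hu, Wu, Ge (2022). Towards understanding the data dependency of Mixup-style training. arXiv:2110.07647.
- Cohen, Rosenfeld, Kolter (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- Ghosal, Ghosh, van der Vaart (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
- Klivans, O'Donnell, Servedio (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- Lamb et al. (2022). Interpolated adversarial training. arXiv:1906.06784.
- Mohan, Kadkhodaie, Simoncelli, Fernandez-Granda (2020). Robust and interpretable blind image denoising via bias-free convolutional neural networks. *ICLR*.
- Oh, Yun (2023). Provable benefit of Mixup for finding optimal decision boundaries. arXiv:2306.00267.
- Pang, Xu, Zhu (2020). Mixup inference. arXiv:1909.11515.
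- Tokozume, Ushiku, Harada (2018). Between-class learning for image classification. arXiv:1711.10284.
- Yang et al. (2020). Boundary thickness and robustness in learning models. arXiv:2007.05086.
- H. Zhang, Cissé, Dauphin, Lopez-Paz (2018). mixup: Beyond empirical risk minimization. *ICLR*.
- L. Zhang, Deng, Kawaguchi, Ghorbani, Zou (2021). How does Mixup help with robustness and generalization? arXiv:2010.04819.

# Appendix

## A Technical Proofs

### A.1 Standard facts and derivative bounds

We use the following facts (Brascamp and Lieb, 1976; Bakry et al., 2014). Suppose $X$ has density $e^{-V}$ with $\nabla^2V\succeq I$.

- The Poincaré inequality $\operatorname{Var}F(X)\le\mathbb E\|\nabla F(X)\|^2$ holds.
- Every 1-Lipschitz $F$ satisfies $\mathbb P(|F-\mathbb EF|\ge x)\le2e^{-x^2/2}$.
- $\mathbb E\|X\|^2\le2d+\|\nabla V(0)\|^2$, as follows from $\mathbb E\langle X,\nabla V(X)\rangle=d$.

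The classes $\mathcal P_d$ are closed under products, rotations and marginals. Their members have covariance between $\kappa^{-1}I$ and $I$, and satisfy
$$\|\nabla V(z)\|\le\kappa(\|z\|+\sqrt d),\qquad C^{-d}e^{-\kappa\|z\|^2}\le p(z)\le C^de^{-\|z\|^2/4}.\tag{3}$$
The first bound follows from $\mathbb E\nabla V(X)=0$, and the second from expanding $V$ at its minimum. Pinsker's inequality gives $\mathrm{TV}(X+\delta,X)\le C\|\delta\|$. Finally, for probability measures $w$ and $w'\propto e^Hw$,
$$\mathrm{TV}(w',w)\le\int|e^H-1|\,dw.\tag{4}$$

Throughout, put $u=\min(t,1-t)$, $a=(1-t)/\sigma_t$ and $b=t/\sigma_t$. Since $a^2+b^2=1$, the law of $Z_{(t,1)}=aX+bX'$ lies in $\mathcal P_d$ and has the covariance of $X$. Write its density as $e^{-W_t}$, so that $q_\theta(z)=s^de^{-W_t(sz)}$.

**Lemma A.1.**

(a) *$\|\nabla m_\theta\|\le\kappa s/t$.*

(b) *$|\partial_tW_t(z)|\le C(d+\|z\|^2)$.*

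(c) *If $\|z\|\le2\sqrt d$, then $\|\nabla\log(q_\theta/p)(z)\|\le C\sqrt d\,\big(u+|s-1|(1+s)\big)$.*

*Proof.* Given $Z_\theta=z$, the density of $X$ is proportional to $e^{-V(x)-V((sz-ax)/b)}$. Hence
$$\nabla m_\theta(z)=-\frac sb\operatorname{Cov}\big(\eta(X),\nabla V(X')\mid Z_\theta=z\big).$$
The conditional potential of $X'$ has Hessian $\succeq I$. By Poincaré, $\nabla V(X')$ has conditional variance at most $\kappa^2$ in every direction. As $b\ge t$, this proves (a).

Next, $e^{-W_t(z)}=\int e^{-U}dz'$ with $U=V(az-bz')+V(bz+az')$. The law of $z'$ proportional to $e^{-U}$ has potential with Hessian $\succeq I$, so by (3) its second moment is at most $C(d+\|z\|^2)$. The first derivatives of $W_t$ are the averages of those of $U$ under this law. With $Q=\sqrt d+\|z\|+\|z'\|$, we have
$$|\partial_tU|\le CQ^2,\qquad\|\nabla_zU-\nabla V(z)\|\le CuQ.$$
This proves (b), and (c) for $s=1$. For general $s$, add the bound $\|s\nabla W_t(sz)-\nabla W_t(z)\|\le C\sqrt d\,|s-1|(1+s)$. ∎

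### A.2 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Without constraints, minimizing (1) pointwise gives $g(f)=G$. For homogeneous $f$, write the mixed input as $\rho z$ with $\|z\|=1$, and substitute $\rho=s\sigma_t$. Then (1) becomes
$$\int_{\|z\|=1}\int\rho_\theta^{-1}\,l\big(\rho_\theta f(z),m_\theta(z)\big)\,q_\theta(z)\,\Pi^{\rm hom}(d\theta)\,dz.$$
The inner integral is finite by (3) and strictly convex in $f(z)$. Its derivative is a positive multiple of $\Phi_z(f(z))-G(z)$. This has a unique zero, because $0<G<1$ and $\Phi_z$ increases from $0$ to $1$. The same computation applies on a sphere of any radius. ∎

*Proof of Lemma 3.2.* Let $e^{-W}$ be a dilation of a density in $\mathcal P_d$, and let $v$ be a Lipschitz $C^1$ vector field. Integrating by parts twice, after mollifying, gives
$$\mathbb E(\operatorname{div}v-\langle v,\nabla W\rangle)^2=\mathbb E\big[\operatorname{tr}((\nabla v)^2)+v^\top\nabla^2W\,v\big].\tag{5}$$
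Taking $v(z)=z$ bounds the $L^1$ norm of $\partial_{\log s}[s^dp(sz)]$ by $C\sqrt d$. Therefore
$$\mathrm{TV}(X/s,X)\le C\sqrt d\,|\log s|.\tag{6}$$

For $x\in[0,1]$, let $p_x=e^{-W}$ be the density of $X+xX'$, and let $v(z)=\mathbb E[X'\mid X+xX'=z]$. Then
$$\partial_xp_x=-\operatorname{div}(p_xv),\qquad\nabla v(z)=-\operatorname{Cov}\big(X',\nabla V(z-xX')\mid z\big).$$
The conditional Poincaré inequality gives $\|\nabla v\|_{\rm op}\le\kappa x$. Moreover $\mathbb Ev=0$, and $p_x$ has Poincaré constant at most $2$. Hence $\mathbb E\|v\|^2\le2\kappa^2x^2d$.

Since $\nabla^2W\preceq\kappa I$, identity (5) yields $\|\partial_xp_x\|_{L^1}\le Cx\sqrt d$. Integrating gives $\mathrm{TV}(p_x,p)\le Cx^2\sqrt d$. Finally, $Z_\theta=(X+xX')/(s\sqrt{1+x^2})$ with $x=t/(1-t)\le2t$, and (6) completes the proof. ∎

### A.3 Locating the posterior

For $f^{\rm all}$, put $r=d^{-1/2}$ and $\Lambda_d=r^\gamma$. For $f^{\rm hom}$, put $r=d^{-1/4}$ and $\Lambda_d=r^\gamma d^{-1/2}$. Call the settings of Theorems 3.1 and 3.2(1) *detectable*, and define
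$$D(\theta)=\begin{cases}d(s-1)^2+(u/r)^2&\text{in detectable settings,}\\ d(s-1)^2&\text{otherwise.}\end{cases}$$
Let $R=(\mathbb E\|X\|^2)^{1/2}$, so that $\sqrt{d/\kappa}\le R\le\sqrt d$.

**Lemma A.2.** *For every $\zeta>0$ and all large $d$, there is a set $A\subset\{|\|z\|-R|\le C_\zeta\}$, independent of $\eta$, such that $P(A)\ge1-\zeta$ and*
$$p(z)\,w_z(d\theta)\le C_\zeta\Lambda_d^{-1}q_\theta(z)\,\Pi(d\theta)\quad\text{for }z\in A.\tag{7}$$
*Moreover, for a measure $\nu=C_\zeta\Lambda_d^{-1}e^{-2c_1D}\,\Pi$ and all $\psi\ge0$,*
$$\mathbb E\Big[\mathbf 1_A(X)\int\psi(\theta,X)\,w_X(d\theta)\Big]\le\int\big(\mathbb E\,\psi(\theta,Z_\theta)^2\big)^{1/2}\nu(d\theta).\tag{8}$$

*Proof. Prior mass.* The set $\Theta_0=\{t\le1/2,\ \sqrt d(t^2+|\log s|)\le c\zeta\}$ has $\Pi(\Theta_0)\ge c_\zeta\Lambda_d$. Let $\bar q$ be the $\Pi$-average of $q_\theta$ over $\Theta_0$. Lemma 3.2 gives $\mathrm{TV}(\bar q,p)\le\zeta/4$. Thus $A_0=\{\bar q\ge p/2\}$ has probability at least $1-\zeta/2$, and (7) holds on $A_0$.

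*Testing the scale.* Let $A_1=\{|\|z\|-R|\le M\}$, with $M=M(\zeta)$ so large that $P(A_1)\ge1-\zeta/4$. If $Z_\theta\in A_1$, then
$$\big|\|Z_{(t,1)}\|-R\big|\ge|s-1|(R-M)-M.$$
Poincaré gives $|\mathbb E\|Z_{(t,1)}\|-R|\le1$. By concentration,
$$\mathbb P(Z_\theta\in A_1)\le C_\zeta e^{-cd(s-1)^2}.\tag{9}$$
Under $\Pi^{\rm all}$ we have $s-1\ge t(1-t)\ge u/2$. So outside the product case for $f^{\rm hom}$, (9) is already at most $C_\zeta e^{-cD}$, and we take $A=A_0\cap A_1$.

*Testing the shape in the product case.* Let $\chi$ be the characteristic function of $\mu$, and let $\kappa_j$ be its cumulants. As $\mu$ is subgaussian, $\log\chi$ is analytic near $0$. As $\mu$ is not Gaussian, there is a least $k\ge3$ with $\kappa_k\ne0$. Then
$$\log\frac{\chi(a\omega)\chi(b\omega)}{\chi(\omega)}=-\sum_{j\ge k}\frac{\kappa_j(i\omega)^j}{j!}(1-a^j-b^j).$$
For $j\ge3$ we have $cu^2\le1-a^j-b^j\le ju^2$. For a small fixed $\omega>0$, the first term therefore dominates uniformly in $t$, and $|\chi(a\omega)\chi(b\omega)-\chi(\omega)|\ge cu^2$.

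Put $T(z)=d^{-1}\sum_je^{i\omega z_j}$ and $A_2=\{|T-\chi(\omega)|\le M/\sqrt d\}$. For large $M$, we have $P(A_2)\ge1-\zeta/4$. The coordinates of $Z_\theta$ are i.i.d., and $\mathbb ET(Z_\theta)=\chi(a\omega/s)\chi(b\omega/s)$.

If $|s-1|\le c_0u^2$ with $c_0$ small, this mean is at distance at least $cu^2/2$ from $\chi(\omega)$. Hoeffding's inequality then gives $\mathbb P(Z_\theta\in A_2)\le C_\zeta e^{-cdu^4}$. Otherwise, (9) gives the same bound for $A_1$. Take $A=A_0\cap A_1\cap A_2$. Combining this bound with (9) and $du^4\ge(u/r)^2-1$, we again obtain $\mathbb P(Z_\theta\in A)\le C_\zeta e^{-cD}$.

In all cases, (8) now follows from (7) and the Cauchy–Schwarz inequality. ∎

Integrating against $\pi(t)\asymp t^{\gamma-1}(1-t)^\gamma$ shows that
$$\nu(t\le xr)\le C_\zeta x^\gamma,\qquad\nu(|s-1|>1/4)\le C_\zeta e^{-cd}.\tag{10}$$
Let $\mathcal C_M=\{t\le Mr,\ |s-1|\le M/\sqrt d\}$. In detectable settings, the same integration gives
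$$\int e^{c_1D}d\nu\le C_\zeta,\qquad\nu(\mathcal C_M^c)\le C_\zeta(e^{-c_1M^2}+r).\tag{11}$$
The term $r$ accounts for $t>1/2$, where $\pi$ has one more power of $u$.

### A.4 Proofs related to adversarial robustness

#### A.4.1 Proof of Lemma 3.3

Put $H=\log\sum_ke^{F_k}$ and
$$B_x(\delta)=\log\sum_kw_k(x)\,e^{\langle\nabla F_k(x)-\nabla H(x),\delta\rangle}.$$
This function is convex in $\delta$. It equals $\mathrm{KL}(w(x)\|\tilde w)\ge0$, where $\tilde w_k\propto w_k(x)e^{\langle\nabla F_k(x),\delta\rangle}$. For $\|\delta\|\le\varepsilon$, the logits of $\tilde w$ and $w(x+\delta)$ differ by at most $K\varepsilon^2/2$. Pinsker's inequality and (4) give
$$\mathrm{TV}(w(x+\delta),w(x))^2\le B_x(\delta)+C_K\varepsilon^2.$$

*From worst-case to random perturbations.* Let $\xi\sim N(0,I)$ be independent of $X$. By convexity, $B_x\ge B_x(\delta)$ on a halfspace whose boundary contains $\delta$. This halfspace contains $\varepsilon\xi$ with probability at least $\mathbb P(\xi_1\ge1)>1/7$. Hence
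$$\sup_{\|\delta\|\le\varepsilon}B_x(\delta)\le7\,\mathbb EB_x(\varepsilon\xi).$$

*A stationary flow.* Solve $\dot x=v$, $\dot v=-\nabla V(x)$ from $(x_0,v_0)=(X,\xi)$. This Hamiltonian flow preserves the law of $(X,\xi)$. With $\Xi_k(x,v)=v^\top\nabla^2F_k(x)v-\langle\nabla F_k(x),\nabla V(x)\rangle$, Taylor's formula reads
$$F_k(x_\varepsilon)=F_k(X)+\varepsilon\langle\nabla F_k(X),\xi\rangle+\int_0^\varepsilon(\varepsilon-y)\,\Xi_k(x_y,v_y)\,dy.$$
Consequently,
$$H(x_\varepsilon)\ge H(X)+\varepsilon\langle\nabla H(X),\xi\rangle+B_X(\varepsilon\xi)-\int_0^\varepsilon(\varepsilon-y)\max_k|\Xi_k(x_y,v_y)|\,dy.$$
Taking expectations and using stationarity, we obtain
$$\mathbb EB_X(\varepsilon\xi)\le\tfrac12\varepsilon^2\,\mathbb E\max_k|\Xi_k(X,\xi)|.$$

*Bounding the maximum.* Let $|\lambda|\le1/(4K)$. The map $x\mapsto x+\lambda\nabla F_k(x)$ is a diffeomorphism, so
$$1=\mathbb E\big[e^{V(X)-V(X+\lambda\nabla F_k)}\det(I+\lambda\nabla^2F_k)\big]\ge\mathbb E\,e^{\lambda(\operatorname{tr}\nabla^2F_k-\langle\nabla F_k,\nabla V\rangle)-C_K\lambda^2(d+\|X\|^2)}.$$
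Also, $\mathbb E_\xi e^{\lambda\xi^\top\nabla^2F_k\xi}\le e^{\lambda\operatorname{tr}\nabla^2F_k+2\lambda^2K^2d}$. Together these give
$$\mathbb E\,e^{\lambda\Xi_k-C_K\lambda^2(d+\|X\|^2)}\le1.$$
Sum over $k$ and both signs of $\lambda$, and apply Jensen's inequality. For $\lambda>0$, this yields $\mathbb E\max_k|\Xi_k|\le\log(2N)/\lambda+C_K\lambda d$. The choice $\lambda=\sqrt{(\log N)/d}\,/(4K)$ finishes the proof. ∎

#### A.4.2 Proof of the sensitivity bounds in Theorems 3.1 and 3.2

Call $z$ *regular* if $w_z(|s-1|\le1/4)\ge1/2$. By (8) and (10), $X$ is regular with probability tending to $1$.

If $|s-1|\le1/4$, then $\rho_\theta\in[1/2,2]$, and so $\rho_\theta g'(\rho_\theta v)\ge g'(2v)/2\ge g'(v)^2/2$. At regular points we thus have $\Phi_z'\ge(g')^2/4$. Since $g'=g(1-g)$, integration gives
$$|g(v)-g(v')|^2\le24\,|\Phi_z(v)-\Phi_z(v')|.\tag{12}$$

Define two quantities that do not depend on $\eta$:
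$$\Delta_1(z)=\int\min(1,\kappa\varepsilon s/t)\,w_z(d\theta),\qquad\Delta_2(z)=\sup_{\|\delta\|\le\varepsilon}\mathrm{TV}(w_{z+\delta},w_z).$$
For $\|\delta\|\le\varepsilon$, Lemma A.1(a) and (2) give
$$|G(z+\delta)-G(z)|\le\Delta_1+\Delta_2,\qquad|\Phi_z(f(z+\delta))-\Phi_z(f(z))|\le\Delta_1+2\Delta_2.\tag{13}$$
As $\zeta$ is arbitrary, (12) and (13) reduce the claims to $\mathbb E[\mathbf 1_A\Delta_i(X)]\to0$ for $i=1,2$.

If $\varepsilon=o(r)$, split the integral defining $\Delta_1$ at $t=\sqrt{\varepsilon r}$. By (8) and (10),
$$\mathbb E[\mathbf 1_A\Delta_1]\le C_\zeta(\varepsilon/r)^{\gamma/2}+C\sqrt{\varepsilon/r}+C_\zeta e^{-cd}\to0.$$
This handles $\Delta_1$ everywhere except in Theorem 3.2(2).

*Detectable settings.* Let $z\in A$. By Lemma A.1(c) and $r^2\sqrt d\le1$, moving from $z$ to $z+\delta$ changes $\log(q_\theta/p)$ by at most $C(\varepsilon/r)(1+D(\theta))$. Then (4), (8) and (11) give
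$$\mathbb E[\mathbf 1_A\Delta_2]\le\int\big(e^{C(\varepsilon/r)(1+D)}-1\big)\,d\nu\le C_\zeta\,\varepsilon/r\to0.$$

*Theorem 3.2(3).* All points within distance $\varepsilon$ of $A$ lie in $\Omega=\{R/2\le\|z\|\le2\sqrt d\}$. On $\Omega$, (3) gives $q_\theta(z)\le(Cs)^de^{-cs^2d}$ and $\int q_\theta(z)\,d\Pi\ge C^{-d}$. Hence $w_z(s\notin[1/K,K])\le e^{-d}$ for a constant $K$.

For $s\in[1/K,K]$, Lemma A.1(b) and (3) show that $\log q_\theta(z)$ is $Cd$-Lipschitz in $\theta$. Divide $(0,1)\times[1/K,K]$ into $N\le Cd^4$ rectangles $I_k$ of diameter at most $d^{-2}$. Choose $\theta_k\in I_k$, and put $F_k=\log q_{\theta_k}+\log\Pi(I_k)$. By (4), uniformly on $\Omega$, the posterior $w_z$ is within $C/d$ in total variation of
$$\sum_k\mathrm{softmax}_k(F(z))\,\Pi(\,\cdot\mid I_k).$$
The $F_k$ satisfy the hypotheses of Lemma 3.3 with constant $\kappa K^2$. Therefore $\mathbb E[\mathbf 1_A\Delta_2]\le C/d+C\varepsilon(d\log d)^{1/4}\to0$.

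*Theorem 3.2(2).* Let $P=N(0,\Sigma)$ and $\|z\|_*=\|\Sigma^{-1/2}z\|$. Here $W_t=V$ for all $t$. So under $w_z$, the variables $t$ and $s$ are independent, and $t$ has the fixed density proportional to $\pi(t)\sigma_t$. The variable $s\|z\|_*$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^{d+1}$.

Applying (6) to that vector gives $\Delta_2\le C\varepsilon$ on $A$. Since the law of $t$ is fixed and $s\le5/4$ with probability tending to $1$, we also have $\mathbb E[\mathbf 1_A\Delta_1]\to0$ whenever $\varepsilon\to0$. ∎

#### A.4.3 Proof of the error bounds in Theorems 3.1 and 3.2

*Detectable settings.* We have $|g(\rho v)-g(v)|\le\min(1,|\log\rho|)$ for all $v$. For any $\eta':\mathbb R^d\to[0,1]$, equations (2) and (8) and Jensen's inequality give
$$\mathbb E\big[\mathbf 1_A|g(f_\eta(X))-\eta'(X)|\big]\le\int\Big[\min(1,|\log\rho_\theta|)+\big(\mathbb E|\eta(X)-\eta'(Z_\theta)|\big)^{1/2}\Big]d\nu.$$
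On each $\mathcal C_M$, we have $\rho_\theta\to1$ uniformly. By (11), it follows that
$$\sup_{\theta\in\mathcal C_M}\mathbb E|\eta(X)-\eta'(Z_\theta)|\to0\ \text{ for all }M\quad\Longrightarrow\quad\mathbb E|g(f_\eta(X))-\eta'(X)|\to0.\tag{14}$$
By Jensen's inequality, (14) also holds for random labelings, with both sides averaged over them.

On $\mathcal C_M$, the difference $Z_\theta-X$ is a combination of $X$ and $X'$ with coefficients at most $C_Mr$ in absolute value. So every orthogonal projection $Q$ of rank $k$ satisfies
$$\mathbb E\|Q(Z_\theta-X)\|\le C_Mr\sqrt k.\tag{15}$$

*Robustness.* Let $\eta$ be nearly linear, with halfspace $h$. The density of $\langle\mathbf e,X\rangle$ is bounded, so (15) gives $\mathbb P(h(X)\ne h(Z_\theta))\to0$ uniformly on $\mathcal C_M$. Applying (14) with $\eta'=h$ shows that $g(f_\eta(X))-Y\to0$ in probability. Together with $S(f_\eta,\varepsilon)\to0$, this gives $\mathrm{Err}(f_\eta,\varepsilon)\to0$.

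*Fragility.* Let $\varepsilon\to0$ with $\varepsilon/r\to\infty$, and fix any unit vector $\mathbf e$. For $k\ge2$, let $\eta_k$ equal $1-h$ on the stripes
$$\Big\{x:\ \langle\mathbf e,x\rangle\in\bigcup_{j\in\mathbb Z}[j\varepsilon,\ j\varepsilon+\varepsilon/k)\Big\},$$
and equal $h$ elsewhere.

As a function of $\langle\mathbf e,x\rangle$, this labeling jumps only on two arithmetic progressions of step $\varepsilon$. The density of $\langle\mathbf e,X\rangle$ is bounded and unimodal. Hence the stripes have probability $O(1/k)$, and the $\sqrt{r\varepsilon}$-neighborhood of the jumps has probability $O(\sqrt{r/\varepsilon})$. By (15) and Markov's inequality,
$$\mathbb E|\eta_k(X)-\eta_k(Z_\theta)|\le C_M\sqrt{r/\varepsilon}\quad\text{on }\mathcal C_M,$$
uniformly in $k$. So (14) gives $\iota_d:=\sup_k\mathbb E|g(f_{\eta_k}(X))-\eta_k(X)|\to0$.

Choose $k\to\infty$ so slowly that $k(\iota_d+\varepsilon)\to0$. Then $\eta=\eta_k$ is nearly linear. Put $\delta_j=(j\varepsilon/k)\mathbf e$ for $0\le j<k$. Since $\mathrm{TV}(X+\delta_j,X)\le C\varepsilon$,
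$$\mathbb E\max_j|g(f_\eta(X+\delta_j))-\eta(X+\delta_j)|\le k(\iota_d+C\varepsilon)\to0.$$
With probability tending to $1$, the point $X$ lies outside the stripes and $|\langle\mathbf e,X\rangle|>\varepsilon$. In that event, some $X+\delta_j$ lies in a stripe and has label $1-Y$. Thus $\mathrm{Err}(f_\eta,0)\to0$, while $\mathrm{Err}(f_\eta,\varepsilon)$ and $S(f_\eta,\varepsilon)$ tend to $1$.

*The Gaussian case.* Write $G_\eta$ to show the dependence on the labeling. Draw $z\sim P$ and $\theta\sim w_z$. By Section A.4.2, the vector $sz$ is independent of $t$ and has density $\|x\|_*\,p(x)/\mathbb E\|X\|_*$. This density is within $o(1)$ of $p$ in total variation. Since $m_\theta(z)=m_{(t,1)}(sz)$, nearly linear labelings satisfy
$$\mathbb E|G_\eta(X)-G_h(X)|\le\mathbb E|\eta(X)-h(X)|+o(1)\to0.$$
For the labeling $h$, with $\Psi$ the standard normal distribution function,
$$m_\theta(z)=\Psi\Big(\frac{s(1-t)\langle\mathbf e,z\rangle}{t\,\|\Sigma^{1/2}\mathbf e\|}\Big).$$
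So $G_h(X)-1/2$ has the sign of $\langle\mathbf e,X\rangle$ and is bounded away from zero in probability. By (13), the oscillation of $G_\eta$ on the $\varepsilon$-ball around $X$ tends to zero in probability. Finally, $f_\eta$ has the sign of $G_\eta-1/2$, because $\Phi_z(0)=1/2$. Hence $\mathrm{Err}(f_\eta,\varepsilon)\to0$. ∎

### A.5 Proofs related to generalization

#### A.5.1 Upper bounds in Theorem 3.3

Let $\bar r$ be the relevant radius: $d^{-1/2}$, $(d\log d)^{-1/4}$, $d^{-1/4}$ or $1$. Section A.4.2 shows that the expected oscillation of $G$ on $\varepsilon$-balls vanishes, uniformly in $\eta$, for every $\varepsilon=o(\bar r)$. By a diagonal argument, for each $\zeta>0$ it is at most $\zeta$ when $\varepsilon=c_\zeta\bar r$ and $d$ is large.

*Approximation.* The function $G_\varepsilon(x)=\inf_{y\ne0}\{G(y)+\|x-y\|/\varepsilon\}$ is $1/\varepsilon$-Lipschitz. The difference $G-G_\varepsilon$ lies between $0$ and the oscillation of $G$, so $\|G-G_\varepsilon\|^2_{L^2(P)}\le\zeta$.

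By Caffarelli (2000), the optimal transport map $T$ from $N(0,I)$ to $P$ is 1-Lipschitz. It is also almost everywhere invertible. The part of the Hermite expansion of $G_\varepsilon\circ T$ above degree $k$ therefore has squared norm at most $1/(k\varepsilon^2)$.

Take $k=\lceil1/(\zeta\varepsilon^2)\rceil$ and $J=\binom{d+k}{k}$. Composing the Hermite polynomials with $T^{-1}$ gives orthonormal functions $\varphi_1,\dots,\varphi_J$ in $L^2(P)$. They do not depend on $\eta$, and their span is within $2\sqrt\zeta$ of $G$.

*Estimation.* Define an operator on $L^2(P)$ by
$$\mathcal K\psi(z)=\mathbf 1_A(z)\int_{|s-1|\le1/4}\mathbb E[\psi(X)\mid Z_\theta=z]\,w_z(d\theta).$$
Jensen's inequality and (7) give $\|\mathcal K\|^2\le C_\zeta/\Lambda_d$. By (8) and (10), $\|\mathcal K\eta-G\|^2\le\zeta+o(1)$.

Each coefficient $\langle\mathcal K\eta,\varphi_j\rangle$ equals $\mathbb E[Y\,\mathcal K^*\varphi_j(X)]$. The corresponding sample mean has variance at most $C_\zeta/(n\Lambda_d)$. So $n\ge C_\zeta J/\Lambda_d$ examples give an estimate $\hat G$ with $\mathbb E\|\hat G-G\|^2\le C\zeta$.

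Clip $\hat G$ to $[0,1]$ and output $\hat g(z)=g(\Phi_z^{-1}(\hat G(z)))$, allowing infinite values of $\Phi_z^{-1}$. By (12), the error is at most $C\zeta^{1/4}+o(1)$, which is below $\tau$ for small $\zeta$. Finally, $1/\Lambda_d$ is polynomial in $d$, and
$$\log J\le k\log\frac{e(d+k)}k,\qquad k\asymp_\tau\bar r^{-2}.$$
This gives the four upper bounds. ∎

#### A.5.2 Lower bounds in Theorem 3.3

We show that $\log n\ge c_\tau r^{-2}$ in detectable settings. Suppose instead that $\log n=o(r^{-2})$ along a subsequence. Choose an integer $k=o(r^{-2})$ with $n2^{-k}\to0$. In particular, $k\le d$ for large $d$.

Partition $\mathbb R^k$ by the ball carving of Charikar et al. (1998). Balls of radius $c_0\sqrt k$ arrive according to a space-time Poisson process, and each point joins the first ball that contains it. Two points $x,x'$ are separated with probability
$$\frac{\mathrm{vol}(B\,\triangle\,B')}{\mathrm{vol}(B\cup B')}\le\frac{C\|x-x'\|}{c_0},$$
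where $B,B'$ are the balls of that radius around them.

Apply this partition to the first $k$ coordinates of $X$, whose density is at most $C^k$. For a small constant $c_0$, every cell has probability at most $2^{-k}$. Let $\eta$ assign an independent fair bit to each cell. Almost surely, $0<\mathbb E\eta(X)<1$.

Averaging over $\eta$ and using (15), we get $\mathbb E|\eta(X)-\eta(Z_\theta)|\le C_Mr\sqrt k\to0$ on $\mathcal C_M$. By (14), $\mathbb E|g(f_\eta(X))-\eta(X)|\to0$.

On the other hand, a test point shares its cell with a training point with probability at most $n2^{-k}$. Outside that event, its label is a fair bit independent of the sample. Every estimator therefore has $\mathbb E|\hat g(X)-\eta(X)|\ge1/2-o(1)$. Hence $\mathbb E|\hat g(X)-g(f_\eta(X))|>\tau$ for some $\eta$, which contradicts the definition of $n$. ∎
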